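# Exact Bayes Error Exponents for Binary Classification of Gaussian Tucker Tensors with Unknown Singular Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of deciding whether a tensor of order $Q\ge3$ is white Gaussian noise, or the sum of such noise and a Tucker tensor with an i.i.d. Gaussian core. All dimensions grow at a common rate $n$, and the multilinear ranks are proportional to them. The factor matrices have known bounded singular values with a limiting distribution, but their singular vectors are unknown. We determine the exponential rate of the minimal Bayes' error probability. At a fixed Signal to Noise Ratio (SNR), it equals the Chernoff exponent for known factors. The cost of not knowing the factors appears when the SNR is of order $n^{1-Q/2}$. There the error probability is $\exp(-(\mathcal E+o(1))n^2)$, and we obtain $\mathcal E$ for every value of the rescaled SNR. It is a limit of max–min problems built from ordinary matrix spherical integrals. When all modes have the same limiting size and spectrum, it is a single supremum of Parisi type. The main tool is the log-concavity of the Chernoff-tilted distribution conditionally on the signal parameters. Together with symmetry, it yields the concentration needed for matching upper and lower bounds.

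**Keywords:** optimal Bayesian detection; Chernoff information; Tucker decomposition; large random tensor; spherical integral; Parisi formula

## 1. Introduction

### 1.1. State-of-the-Art and Problem Statement

The performance limit of a test between two equiprobable hypotheses is the minimal Bayes' error probability $P_e$. It is usually studied through the Chernoff Upper Bound (CUB) [2]. Pham, Boyer and Nielsen [1] carried out this program for large tensors in white noise. For a Tucker Decomposition (TKD) with a Gaussian core and proportional multilinear ranks, they derived the limit of the $s$-divergence from the Marchenko–Pastur law. Their factor matrices are random but are given to the detector, so both hypotheses are Gaussian.

The factors of a tensor are seldom available. When their singular vectors are unknown, the alternative is a mixture over a product of orthogonal groups. The likelihood ratio becomes a tensor Harish-Chandra–Itzykson–Zuber integral [3,4], and the CUB is a fractional moment of this integral.

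Earlier work answers different questions. Detection thresholds have been studied for spikes of fixed rank [5–7], and the mutual information is known for rank one [8]. Spectral methods for the TKD are analyzed at fixed multilinear rank in [9], and estimation with a Gaussian core is considered in [10]. At proportional rank, the mutual information is known for rotationally invariant matrices [11]. Mutual information describes the typical behavior of the likelihood ratio, whereas $P_e$ is decided by its large deviations. We know of no earlier determination of the exponent of $P_e$ for a Tucker tensor with unknown factors.

We assume that $Q\ge3$, that the dimensions are proportional to $n$, and that the singular values of the factors are known, bounded, and have a limiting distribution. Let $N$ be the number of entries and $\rho$ the SNR, which is kept bounded. We prove the following.

- The CUB is exponentially tight (Lemma 1).
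- If $\rho^2N/n^2\to\gamma\in(0,\infty)$, then $-n^{-2}\log P_e$ converges. We identify the limit for all $\gamma$ and all aspect ratios (Result 1), with a simpler formula when the modes are alike (Result 2).
- If $\rho^2N/n^2\to\infty$, the exponent is that of known factors (Result 3). In particular, the TKD exponent of [1] is exact and can be attained without the singular vectors.
- As $\gamma\to0$, only the total energy of the observation contributes to first order (Result 4).

In the critical regime the likelihood ratio is the partition function of a spin glass, whose spins are matrices and whose covariance is non-convex. Our formulas use the hierarchical interpolation of Guerra [12], which Talagrand [13] applied to fractional moments. For non-convex models, Mourrat [14] proposed a Hamilton–Jacobi equation and proved a one-sided bound. The limit has since been identified for centered Ising spins [15] and, assuming its existence, for pure spherical models [16]. These results do not cover matrix orbits.

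The new step is Lemma 3. It shows that an approximate Hamilton–Jacobi equation holds at *every* parameter value, once a negligible amount of side information is added. It replaces overlap synchronization [17] and the cavity method by a short argument based on log-concavity and symmetry. We also borrow adaptive interpolation [18], a covariance estimate in the spirit of stochastic localization [19], Gaussian comparison through Stein kernels [20], and the game representation of Hamilton–Jacobi equations [21].

The formulas are variational, not closed-form, and we make no claim on the computational cost of the optimal test.

### 1.2. Paper Organisation

Section 2 introduces the tensor model and the random matrix tools. Section 3 formulates the test and states four lemmas on its $s$-divergence. Section 4 gives the error exponents, and Section 5 concludes. The longer proofs are in the appendices.

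## 2. Algebra of Tensors and Random Matrix Theory

### 2.1. Tucker Decomposition with Unknown Singular Vectors

Consider the tensor $\mathcal S\times_1\Phi^{(1)}\cdots\times_Q\Phi^{(Q)}$. The factor $\Phi^{(q)}$ has size $N_q\times M_q$, and the core $\mathcal S$ has i.i.d. $\mathcal N(0,\rho)$ entries. Given the factors, the vectorized tensor has dimension $N=N_1\cdots N_Q$ and covariance $\rho A$, where

$$A=\Sigma_Q\otimes\cdots\otimes\Sigma_1,\qquad \Sigma_q=\Phi^{(q)}\Phi^{(q)T}=O_q\Lambda_qO_q^T .$$

The following assumption is in force throughout.

**Assumption 1.** *The order $Q\ge3$ is fixed, and $N_q^2/n^2\to\kappa_q\in(0,\infty)$. Each $\Lambda_q$ is a known diagonal matrix with entries in $[0,K]$, whose empirical distribution converges weakly to a law $\nu_q\ne\delta_0$. The matrices $O_q$ are unknown, independent and Haar distributed on the orthogonal groups.*

We write $a_q=\int x\,d\nu_q$ and $b_q=\int x^2d\nu_q$.

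**Remark 1.** *Let $M_q/N_q\to c_q\in(0,1)$. Orthonormal factors satisfy Assumption 1 with $a_q=b_q=c_q$. The Gaussian factors of [1] satisfy it almost surely, conditionally on their singular values. In that case $\nu_q$ is a Marchenko–Pastur law, $a_q=c_q$ and $b_q=c_q(1+c_q)$.*

We denote the normalized trace by $\tau$ and the operator norm by $\|\cdot\|$. Constants $C,c>0$ depend only on the data of Assumption 1 and on any upper bound imposed on the SNR. Constants $C_s$ may also depend on $s$. All estimates are for large $n$.

### 2.2. Spherical Integrals and Large Deviations

We use three published results.

**Theorem 1** ([23])**.** *Let $X,Y$ be real symmetric $D\times D$ matrices with uniformly bounded norms, whose spectral distributions converge to $\alpha,\beta$ as $D\to\infty$. Then*

$$\frac1{D^2}\log\int \exp\Big(\frac{D^2}{2}\tau(XOYO^T)\Big)dO$$

*converges to a limit $\mathcal J(\alpha,\beta)$ that depends only on $\alpha$ and $\beta$.*

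The left-hand side is $\|Y\|/2$-Lipschitz in the spectral distribution of $X$, for the Wasserstein distance $W_1$. Theorem 1 therefore extends to any sequence $X$ whose spectral distributions converge in $W_1$. Numerical evaluation of $\mathcal J$ is studied in [26].

**Theorem 2** ([24])**.** *Let $Z$ be a real symmetric $D\times D$ matrix with density proportional to $\exp(-D^2\tau(Z^2)/4)$. Its spectral distribution satisfies a large deviation principle in the weak topology, at speed $D^2$, with good rate function*

$$\frac14\int x^2d\alpha-\frac12\iint\log|x-y|\,d\alpha\,d\alpha-\frac38 .$$

**Theorem 3** ([25])**.** *If a probability density $e^{-U}$ satisfies $\nabla^2U\succeq H$ for a constant positive definite matrix $H$, then $\operatorname{Var}f\le\mathbb E\langle\nabla f,H^{-1}\nabla f\rangle$.*

### 2.3. The Single-Mode Functional

Fix $s\in(0,1)$ and an integer $k\ge1$. Put

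$$\lambda=\frac{1-s}{k},\qquad \zeta_l=s+(l-1)\lambda\quad(1\le l\le k+1),\qquad \mathcal C_k=\{t\in\mathbb R^k:0\le t_1\le\dots\le t_k\},$$

with the convention $t_0=0$. Products and powers of vectors in $\mathbb R^k$ are taken entrywise, and $\overline{x}=k^{-1}\sum_lx_l$.

For $h>0$, a compactly supported law $\alpha$, and a law $\beta$ with finite second moment, let

$$I_h(\beta|\alpha)=\frac{\int x^2d\alpha+\int x^2d\beta}{4h}-\mathcal J(\beta,\alpha/h)-\frac12\iint\log|x-y|\,d\beta\,d\beta+\frac{\log h}{4}-\frac38 .$$

Here $\alpha/h$ is the image of $\alpha$ under $x\mapsto x/h$.

**Definition 1.** *Given a compactly supported law $\nu$ and $t\in\mathcal C_k$, set $\mathcal X_k(\alpha)=\mathcal J(\alpha,\nu)$ and*

$$\mathcal X_{l-1}(\alpha)=\sup_\beta\Big\{\mathcal X_l(\beta)-\frac1{\zeta_l}I_{t_l-t_{l-1}}(\beta|\alpha)\Big\},\tag{1}$$

*with $\mathcal X_{l-1}=\mathcal X_l$ if $t_l=t_{l-1}$. The single-mode functional is*

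$$\psi_{\nu,s}(t)=\frac1{1-s}\Big(t_k\int x^2d\nu-4\mathcal X_0(\delta_0)\Big).$$

Equation (1) is read for compactly supported $\alpha$ and extended by continuity in $W_1$. Appendix D shows that this extension exists.

## 3. Classification with Unknown Factors

### 3.1. Formulation Based on a SNR-Type Criterion

We normalize the noise variance to one and test

$$\mathcal H_0:\ y\sim\mathcal N(0,I_N),\qquad \mathcal H_1:\ y\mid A\sim\mathcal N(0,I_N+\rho A).$$

Let $p_0,p_1$ be the two densities, where $p_1$ is averaged over the $O_q$. Let $\pi$ be the law of $(\Sigma_1,\dots,\Sigma_Q)$. The likelihood ratio is $\mathcal L=\int\mathcal L_A\,d\pi$, where

$$\log\mathcal L_A=\tfrac12y^TB_Ay-\tfrac12\log\det(I+\rho A),\qquad B_A=\rho A(I+\rho A)^{-1}.\tag{2}$$

The quantities of interest are

$$P_e^{(n)}=\frac12\int\min(p_0,p_1),\qquad \mu_n(s)=\log\mathbb E_0\mathcal L^s .$$

The function $\mathcal L$ is invariant under rotations of each mode. The Bayes test therefore has the same miss probability for every value of the $O_q$, and $P_e^{(n)}$ is also the minimax error over the singular vectors.

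For known factors, $\mu_n$ is replaced by the function studied in [1]:

$$\mu_n^{\rm kn}(s)=\frac{1-s}2\log\det(I+\rho A)-\frac12\log\det(I+(1-s)\rho A).$$

### 3.2. Tightness of the CUB

**Lemma 1.** *If $\rho$ is bounded, then $0\le\mu_n''\le C\rho^2N$ on $[0,1]$. Moreover, for every real $\eta$,*

$$-C\rho\sqrt N\le\log\int\min(p_0,e^{-\eta}p_1)-\min_{s\in[0,1]}\{\mu_n(s)-s\eta\}\le0 .$$

**Proof.** See Appendix A. □

### 3.3. A Gaussian Equivalent at Small SNR

Equip the symmetric $N_q\times N_q$ matrices with the inner product $\langle X,Y\rangle=\tau(XY)$ and the associated norm $|\cdot|$. For $\sigma=(\sigma_1,\dots,\sigma_Q)$ in the support of $\pi$, the norms $|\sigma_q|\le K$ do not depend on $\sigma$.

Put $d=n^2/2$ and $\theta_0=\sigma_1\otimes\cdots\otimes\sigma_Q$. For $w\sim\mathcal N(0,\gamma d\,I)$ in the tensor product of these Euclidean spaces, define

$$\mathcal L_G=\int\exp\Big(\langle w,\theta_0\rangle-\frac{\gamma d}{2}|\theta_0|^2\Big)d\pi(\sigma).$$

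**Lemma 2.** *If $\gamma=\rho^2N/n^2$ is bounded, then $|\mu_n(s)-\log\mathbb E\mathcal L_G^s|\le Cn^{7/4}$ for all $s\in[0,1]$.*

**Proof.** See Appendix B. □

### 3.4. The Enriched s-Divergence

We now attach a hierarchy of Gaussian fields to each mode. Let $\theta=(\theta_0,\theta_1,\dots,\theta_Q)$, where $\theta_q=\sigma_q$ for $q\ge1$.

For $\gamma\ge0$ and $t=(t_1,\dots,t_Q)\in\mathcal C_k^Q$, let $z_1,\dots,z_k$ be independent vectors in the same space as $\theta$. Their blocks $z_{a,l}\sim\mathcal N(0,v_{a,l}I)$ are independent, with

$$v_{0,1}=\gamma d,\qquad v_{0,l}=0\ \ (l>1),\qquad v_{q,l}=d\,(t_{q,l}-t_{q,l-1})\ \ (q\ge1).$$

Define

$$X_k(x)=\log\int e^{\langle x,\theta\rangle}d\pi,\qquad X_{l-1}(x)=\frac1{\zeta_l}\log\mathbb E\,e^{\zeta_lX_l(x+z_l)},\tag{3}$$

$$F_n(\gamma,t)=\frac{2}{d(1-s)}\Big(\frac12\sum_{a,l}v_{a,l}|\theta_a|^2-X_0(0)\Big).$$

Without the added fields, we recover the $s$-divergence:

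$$\log\mathbb E\mathcal L_G^s=-\frac{s(1-s)}4\,n^2F_n(\gamma,0).\tag{4}$$

Let $\mathcal M_k$ be the set of elements of $\mathcal C_k^Q$ whose coordinates are all at most $K^2$.

**Lemma 3.** *The function $F_n$ is continuously differentiable, and $0\le\partial_\gamma F_n\le K^{2Q}$. The array $r_{q,l}=k\,\partial F_n/\partial t_{q,l}$ belongs to $\mathcal M_k$. At every point where all increments $t_{q,l}-t_{q,l-1}$ are at least $k/d$,*

$$\big|\partial_\gamma F_n-\overline{r_1r_2\cdots r_Q}\big|\le C_s\,k^{-1/12}.\tag{5}$$

**Proof.** See Appendix C. □

**Remark 2.** *The proof uses only that the $\sigma_q$ are independent, bounded, and uniformly distributed on orbits of compact groups of linear isometries. Lemma 3 thus also holds for unit vectors, that is, for a rank-one tensor with unknown factors.*

**Lemma 4.** *For fixed $s$ and $k$, $F_n(0,t)\to\sum_q\kappa_q\psi_{\nu_q,s}(t_q/\kappa_q)$, uniformly on compact subsets of $\mathcal C_k^Q$.*

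**Proof.** See Appendix D. □

## 4. The Error Exponent for the TKD

### 4.1. The General Case

For $p,m\in\mathcal M_k$, put

$$g_q(p,m)=\prod_{j<q}p_j\prod_{j>q}m_j\in\mathcal C_k,\qquad \ell(p,m)=\sum_q\overline{p_q\,g_q(p,m)}-\overline{p_1\cdots p_Q}.$$

For an integer $L\ge1$, define

$$V_{k,L}(s)=\max_{p^1}\min_{m^1}\cdots\max_{p^L}\min_{m^L}\Big\{\sum_{q=1}^Q\kappa_q\,\psi_{\nu_q,s}\Big(\frac{\gamma}{\kappa_qL}\sum_{i=1}^Lg_q(p^i,m^i)\Big)-\frac\gamma L\sum_{i=1}^L\ell(p^i,m^i)\Big\},$$

where every $p^i$ and $m^i$ ranges over $\mathcal M_k$.

**Result 1.** *Under Assumption 1, suppose that $\rho^2N/n^2\to\gamma\in(0,\infty)$. For every $s\in(0,1)$,*

$$\frac{\mu_n(s)}{n^2}\longrightarrow\mu(s)=-\frac{s(1-s)}4\,\mathcal F(s),\qquad \mathcal F(s)=\lim_{k\to\infty}\limsup_{L\to\infty}V_{k,L}(s).\tag{6}$$

*Extended by $\mu(0)=\mu(1)=0$, the function $\mu$ is continuously differentiable and strictly convex. If $s^\star$ is its minimizer, then*

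$$-\frac1{n^2}\log P_e^{(n)}\longrightarrow\mathcal E(\gamma)=-\mu(s^\star).\tag{7}$$

*More generally, for every real $\eta$,*

$$\frac1{n^2}\log\int\min(p_0,e^{-\eta n^2}p_1)\longrightarrow\min_{s\in[0,1]}\{\mu(s)-s\eta\}.$$

**Proof.** See Appendix E. □

The last limit gives the optimal exponent for every exponential weighting of false alarms against misses.

### 4.2. The Cubic Case

**Result 2.** *In the setting of Result 1, suppose that $\kappa_q=1$ and $\nu_q=\nu$ for all $q$. Then*

$$\mathcal F(s)=\sup_{k\ge1}\ \sup_{x\in\mathcal C_k}\Big\{Q\,\psi_{\nu,s}(\gamma x^{Q-1})-(Q-1)\,\gamma\,\overline{x^Q}\Big\},\tag{8}$$

*and $\mathcal E(\gamma)=\sup_{0<s<1}s(1-s)\mathcal F(s)/4$.*

**Proof.** See Appendix F. □

**Remark 3.** *Each triple $(s,k,x)$ gives an asymptotic upper bound on $P_e^{(n)}$ that involves one mode only. Result 2 states that these bounds attain the true exponent.*

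### 4.3. Large SNR Scenario

**Result 3.** *Under Assumption 1, if $\rho$ is bounded, then for all $s\in[0,1]$,*

$$0\le\mu_n(s)-\mu_n^{\rm kn}(s)\le Cn^2\log\big(2+\rho^2N/n^2\big).\tag{9}$$

*If moreover $\rho^2N/n^2\to\infty$, then $\log P_e^{(n)}\sim\min_s\mu_n^{\rm kn}(s)$. In the setting of Result 1, with $C$ independent of $\gamma$,*

$$\frac\gamma{16}\prod_qb_q-C\log(2+\gamma)\le\mathcal E(\gamma)\le\frac\gamma{16}\prod_qb_q .$$

**Proof.** See Appendix G. □

For fixed $\rho$ and Gaussian factors, $N^{-1}\log P_e^{(n)}$ therefore converges almost surely to the minimum over $s$ of the function in [1, Result 5]. The probability is conditional on the singular values, as in Remark 1.

### 4.4. Small SNR Scenario

**Result 4.** *In the setting of Result 1, with $C$ independent of $\gamma$,*

$$\frac\gamma{16}\prod_qa_q^2\le\mathcal E(\gamma)\le\frac\gamma{16}\prod_qa_q^2+C\gamma^2 .$$

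**Proof.** The component of $\theta_0$ along the unit vector $I\otimes\cdots\otimes I$ is the constant $\bar a=\prod_q\tau(\Lambda_q)$. This direction corresponds to the energy $y^Ty$. Splitting it off gives $\mathcal L_G=\mathcal L'\mathcal L''$, with independent factors of mean one. Hence

$$\log\mathbb E\mathcal L_G^s=-\frac{s(1-s)}4\gamma n^2\bar a^2+f(s),\qquad f(s)=\log\mathbb E(\mathcal L'')^s.\tag{10}$$

The function $f$ is convex and vanishes at $0$ and $1$. Thus $-(1-s)f(2)\le f(s)\le0$ on $[0,1]$. For independent $\sigma,\sigma'\sim\pi$,

$$f(2)=\log\mathbb E\exp\Big(\gamma d\,\big[\textstyle\prod_q\tau(\sigma_q\sigma_q')-\bar a^2\big]\Big).$$

Given $\sigma'$, the bracket is centered and $Cn^{-1/2}$-Lipschitz in the $O_q$, for the Frobenius norm. We may take $O_q\in SO(N_q)$ without changing the law of $\sigma_q$.

On this product of groups, a centered $b$-Lipschitz function $\varphi$ satisfies $\log\mathbb Ee^{\varphi}\le Cb^2/n$ [28, Chapter 5]. Therefore $f(2)\le C\gamma^2n^2$. Lemma 2 and Equation (7) conclude the proof. □

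**Remark 4.** *For Gaussian factors, the ratio of $\mathcal E(\gamma)$ to the known-factor exponent tends to $\prod_qc_q/(1+c_q)$ as $\gamma\to0$, and to $1$ as $\gamma\to\infty$. Result 1 describes the whole transition between these limits.*

## 5. Conclusions

We have determined the Bayes error exponent for a Gaussian Tucker tensor of order at least three, whose factors have known bounded singular values and unknown singular vectors. Above the scale $\mathrm{SNR}\asymp n^{1-Q/2}$, it equals the known-factor exponent. At that scale, it is given by Equation (6), and by Equation (8) in the cubic case.

Three questions remain open. We do not know how many levels $k$ are needed at the optimum, or when the exponent can be reached in polynomial time. We also have not averaged the error probability over random singular values, whose large deviations can have speed $n^2$.

## Appendix A. Proof of Lemma 1

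The second derivative $\mu_n''(s)$ is the variance of $\log\mathcal L$ under the tilted law $P_s\propto\mathcal L^{s-1}p_1$. Fix one value of $A$. By invariance, $\log\mathcal L$ has the same distribution under $P_s$ as under

$$\tilde P\propto\mathcal L^{s-1}\,\mathcal N(0,I+\rho A).$$

By Equation (2), $\log\mathcal L$ is even and convex in $y$, and its gradient has squared norm at most $C\rho^2y^Ty$. Thus $\tilde P$ is centered, and the Hessian of its potential is at least $cI$.

Applied to the coordinates, Theorem 3 gives $\tilde{\mathbb E}\,y^Ty\le CN$. Applied to $\log\mathcal L$, it then gives $\mu_n''\le C\rho^2N$.

The rest is the classical tilting argument [22]. With $W=\log\mathcal L-\eta$,

$$\int\min(p_0,e^{-\eta}p_1)=e^{\mu_n(s)-s\eta}\;\mathbb E_s\exp\big(-sW^+-(1-s)W^-\big).$$

The last expectation is at most one, which proves the upper bound.

Now let $s$ minimize $\mu_n(s)-s\eta$. If $s>0$, then $\mathbb E_sW\le0$, so $\mathbb E_sW^+\le\mu_n''(s)^{1/2}$. If $s<1$, then $\mathbb E_sW\ge0$, so $\mathbb E_sW^-\le\mu_n''(s)^{1/2}$. Jensen's inequality gives the lower bound. □

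## Appendix B. Proof of Lemma 2

Let $y\sim\mathcal N(0,I_N)$. Define

$$\varepsilon(y)=\sup\Big|\frac1Ny^T(D_Q\otimes\cdots\otimes D_1)y-\prod_q\tau(D_q)\Big|,$$

where $D_q$ ranges over all real $N_q\times N_q$ matrices with $\|D_q\|\le1$.

By multilinearity, the supremum is at most twice the maximum over a product of $1/(2Q)$-nets. This product can be chosen with at most $e^{Cn^2}$ elements. For each element, the Hanson–Wright inequality [27] bounds the probability of a deviation larger than $u\le1$ by $2e^{-cNu^2}$. Since $N\ge cn^3$,

$$\Pr\big(\varepsilon(y)>n^{-1/4}\big)\le e^{-cn^{5/2}}.\tag{A1}$$

Write $A,A'$ for the Kronecker products associated with $\sigma,\sigma'$. Set

$$H(\sigma)=\tfrac12(y^TB_Ay-\operatorname{Tr}B_A),\qquad G(\sigma)=\langle w,\theta_0\rangle,\qquad \mathcal Z_u=\int e^{\sqrt uH+\sqrt{1-u}\,G}d\pi,$$

with $w$ independent of $y$. Expanding the determinant in Equation (2) gives

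$$\log\mathcal L=\log\mathcal Z_1-\frac{\gamma d}2|\theta_0|^2+O(\rho^3N),\qquad \log\mathcal L_G=\log\mathcal Z_0-\frac{\gamma d}2|\theta_0|^2 .$$

The error term is deterministic. It is $O(n^{3/2})$, because $\rho\le Cn^{-1/2}$.

For smooth $\varphi$, we have $\mathbb E[H(\sigma)\varphi]=\frac12\mathbb E[(B_Ay)^T\nabla_y\varphi]$. Integration by parts in $y$ and $w$ therefore yields

$$\frac{d}{du}\mathbb E\mathcal Z_u^s=\frac s2\,\mathbb E\Big[\mathcal Z_u^s\big(\langle\mathcal R(\sigma,\sigma)\rangle_u-(1-s)\langle\mathcal R(\sigma,\sigma')\rangle_u\big)\Big].$$

Here $\langle\cdot\rangle_u$ averages over independent samples from the Gibbs measure of $\mathcal Z_u$, and

$$\mathcal R(\sigma,\sigma')=\tfrac12y^TB_AB_{A'}y-\tfrac12\rho^2\operatorname{Tr}(AA').$$

Since $\|B_AB_{A'}-\rho^2AA'\|\le C\rho^3$, we have $\sup|\mathcal R|\le Cn^{7/4}$ when $\varepsilon(y)\le n^{-1/4}$. In all cases, $\sup|\mathcal R|\le Cn^2(1+y^Ty/N)$.

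Jensen's inequality gives $\mathbb E\mathcal Z_u^s\ge1$, as $H$ and $G$ are centered. It also gives $\mathbb E\mathcal Z_u^4\le e^{Cn^2}$, as $\|B_A\|\to0$ and $\operatorname{Tr}B_A^2\le Cn^2$. By Hölder's inequality, the event in (A1) contributes $o(1)$ to the derivative.

Thus $|\frac d{du}\log\mathbb E\mathcal Z_u^s|\le Cn^{7/4}$, and we integrate over $u\in[0,1]$. □

## Appendix C. Proof of Lemma 3

**Step 1: a Markov chain.** Put $x_0=0$ and $x_l=z_1+\dots+z_l$. Give $(z_1,\dots,z_k,\sigma)$ the following density with respect to the product of the Gaussian laws and $\pi$:

$$e^{\langle x_k,\theta\rangle-X_k(x_k)}\prod_{l=1}^ke^{\zeta_l(X_l(x_l)-X_{l-1}(x_{l-1}))}=\exp\Big(\langle x_k,\theta\rangle-\lambda\sum_{l=1}^kX_l(x_l)-sX_0(0)\Big).\tag{A2}$$

By Equation (3), this is the law of a Markov chain $x_1,\dots,x_k,\sigma$. All expectations in this appendix refer to it. A subscript $l$ on $\mathbb E$ or $\operatorname{Cov}$ means conditioning on $x_l$.

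Let $\hat\theta_l=\mathbb E_l\theta$ and $\hat\theta_{k+1}=\theta$. This sequence is a martingale. Differentiating Equation (3) gives $\nabla X_l(x_l)=\hat\theta_l$ and

$$\nabla^2X_k=\operatorname{Cov}_k(\theta),\qquad \nabla^2X_l=\mathbb E_l\nabla^2X_{l+1}+\zeta_{l+1}\operatorname{Cov}_l(\hat\theta_{l+1})\quad(l<k).\tag{A3}$$

Since $s\le\zeta_j\le1$, iteration shows that

$$s\operatorname{Cov}_l(\theta)\preceq\nabla^2X_l\preceq\operatorname{Cov}_l(\theta).\tag{A4}$$

In particular, each $X_l$ is convex.

**Step 2: the derivatives.** For each block $a$, put $r_{a,l}=\mathbb E|\hat\theta_{a,l}|^2$. The heat equation, followed by (A3) and summation by parts, gives

$$\frac{\partial X_0(0)}{\partial v_{a,l}}=\frac12\mathbb E\big[\Delta_aX_l+\zeta_l|\nabla_aX_l|^2\big]=\frac12\Big(|\theta_a|^2-\lambda\sum_{j=l}^kr_{a,j}\Big).$$

These expressions are continuous in the variances, including at zero. Consequently

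$$\frac{\partial F_n}{\partial t_{q,l}}=\frac{r_{q,l}}k,\qquad \partial_\gamma F_n=\frac1k\sum_{l=1}^kr_{0,l}=\frac1k\sum_{l=1}^k\mathbb E\prod_qR_{q,l}.\tag{A5}$$

Here $R_{q,l}=\langle\sigma_q,\sigma_q'\rangle$, where $\sigma'$ is a conditionally independent copy of $\sigma$ given $x_l$. The martingale property makes $r_{q,l}$ nondecreasing in $l$. This proves all assertions except Equation (5).

From now on, assume that $v_{q,l}\ge k$ for all $q\ge1$ and all $l$. The overlaps $R_{q,l}$ are bounded and have means $r_{q,l}$. By (A5), it suffices to prove for each $q$ that

$$\frac1k\sum_{l=1}^k\mathbb E|R_{q,l}-r_{q,l}|\le C_sk^{-1/12}.\tag{A6}$$

Fix $q$. Write $\hat\sigma_l=\hat\theta_{q,l}$, and let $H_l$ be the $(q,q)$ block of $\nabla^2X_l(x_l)$. By (A4), $H_l\succeq0$ and $\operatorname{Tr}H_l\le K^2$.

**Step 3: the conditional covariances are small.** For $l<k$, write $z=z_{q,l+1}$, $v=v_{q,l+1}$ and $\zeta=\zeta_{l+1}$. Gaussian integration by parts reads

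$$\mathbb E_l[z\varphi]=v\,\mathbb E_l[\nabla_z\varphi+\zeta\hat\sigma_{l+1}\varphi].$$

Apply it to constants, to $\hat\sigma_{l+1}$ and to $z$. Using (A3), we obtain

$$\operatorname{Cov}_l(z,\hat\sigma_{l+1})=vH_l,\qquad \operatorname{Cov}_l(z)=vI+\zeta v^2H_l\preceq v(1+vK^2)I .$$

Therefore

$$v\|H_l\|_{\rm HS}^2=\mathbb E_l\big\langle H_l(z-\mathbb E_lz),\,\hat\sigma_{l+1}-\hat\sigma_l\big\rangle .$$

The Cauchy–Schwarz inequality gives

$$\|H_l\|_{\rm HS}^2\le(K^2+1/v)\,\mathbb E_l|\hat\sigma_{l+1}-\hat\sigma_l|^2 .$$

The expected squared martingale increments sum to at most $K^2$. Also $\|H_k\|_{\rm HS}\le K^2$. Hence $\sum_l\mathbb E\|H_l\|_{\rm HS}^2\le C$, and so

$$\frac1k\sum_{l=1}^k\mathbb E\|H_l\|\le Ck^{-1/2}.\tag{A7}$$

By (A4), $\mathbb E(R_{q,l}-\langle\sigma_q,\hat\sigma_l\rangle)^2\le K^2\,\mathbb E\|H_l\|/s$. It follows that

$$\frac1k\sum_{l=1}^k\mathbb E\big|R_{q,l}-\langle\sigma_q,\hat\sigma_l\rangle\big|\le C_sk^{-1/4}.\tag{A8}$$

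**Step 4: log-concavity and symmetry.** Condition on $\sigma$. By (A2), the blocks $z_{a,j}$ of positive variance have a joint density proportional to $e^{-U}$, where

$$U=\sum_{a,j}\frac{|z_{a,j}|^2}{2v_{a,j}}-\langle x_k,\theta\rangle+\lambda\sum_{j=1}^kX_j(x_j).$$

The last sum is convex. Theorem 3 therefore applies, with the Hessian of the first sum as lower bound.

Fix $l$ and put $v=v_{q,l}$. Let $\partial$ denote differentiation with respect to $z_{q,l}$ in the direction $\sigma_q$. Then

$$\partial U=\frac{\langle\sigma_q,z_{q,l}\rangle}{v}-|\sigma_q|^2+(1-s)T_l,\qquad T_l=\frac1k\sum_{j=l}^k\langle\sigma_q,\hat\sigma_j\rangle .$$

By Theorem 3, the first term has conditional variance at most $K^2/v$. Integration by parts gives

$$\operatorname{Var}(\partial U\mid\sigma)=\mathbb E[\partial^2U\mid\sigma]\le\frac{K^2}{v}+K^2\lambda\sum_{j=l}^k\mathbb E\big[\|H_j\|\,\big|\,\sigma\big].$$

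Since $v\ge k$, these two bounds and (A7) imply that $\mathbb E\operatorname{Var}(T_l\mid\sigma)\le C_sk^{-1/2}$.

The product of the orthogonal groups acts simultaneously on $\sigma$ and on all the fields. This action preserves the law (A2) and the value of $T_l$, and it is transitive on the values of $\sigma$. Hence $\mathbb E[T_l\mid\sigma]$ is constant, and

$$\operatorname{Var}T_l\le C_sk^{-1/2}.\tag{A9}$$

**Step 5: from partial sums to single levels.** Put $b=\lceil k^{5/6}\rceil$ and $T_{k+1}=0$. For $l\le k-b+1$, let

$$S_l=\frac kb\,(T_l-T_{l+b})=\frac1b\sum_{j=l}^{l+b-1}\langle\sigma_q,\hat\sigma_j\rangle .$$

By (A9), the standard deviation of $S_l$ is at most $C_sk^{-1/12}$. The martingale property gives

$$\mathbb E\big|S_l-\langle\sigma_q,\hat\sigma_l\rangle\big|\le K\,(r_{q,l+b}-r_{q,l})^{1/2}.$$

Since $\sum_l(r_{q,l+b}-r_{q,l})\le bK^2$, the sum of the right-hand sides, divided by $k$, is at most $K^2(b/k)^{1/2}\le Ck^{-1/12}$.

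We combine these estimates with (A8) and the inequality

$$\mathbb E|R-\mathbb ER|\le2\,\mathbb E|R-S|+(\operatorname{Var}S)^{1/2}.$$

The remaining $b-1$ indices contribute at most $Cb/k$. This proves (A6). □

## Appendix D. Proof of Lemma 4

At $\gamma=0$, the recursion (3) splits into a sum over the modes. Consider one mode of size $D=N_q$. Write its field as $x=(D^2/2)B$, and multiply its path $t_q$ by $n^2/D^2$.

An increment $h$ of the rescaled path then adds $\sqrt h\,Z$ to $B$, with $Z$ as in Theorem 2. Let $Y_l(B)$ be the corresponding one-mode function $X_l$, divided by $D^2$.

Each $Y_l$ is orthogonally invariant and satisfies $|Y_l(B)-Y_l(B')|\le\frac K2\tau|B-B'|$, where $|B-B'|$ denotes the matrix absolute value. Indeed, these properties hold for $l=k$ and are preserved by Equation (3). Thus $Y_l$ is a $K/2$-Lipschitz function of the spectral distribution, for $W_1$.

We claim that $Y_l(B)\to\mathcal X_l(\alpha)$ whenever the spectral distribution of $B$ tends to $\alpha$ in $W_1$. For $l=k$, this is Theorem 1.

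Suppose that the claim holds at level $l$, and let $h$ be the increment at that level. There is nothing to prove if $h=0$. If $h>0$, first take $\|B\|$ bounded. A Gaussian change of mean, followed by averaging over eigenvectors, gives

$$e^{\zeta_lD^2Y_{l-1}(B)}=e^{-D^2\tau(B^2)/(4h)}\;\mathbb E\Big[e^{\zeta_lD^2Y_l(\sqrt hZ)}\int e^{\frac{D^2}{2h}\tau(\sqrt hZ\,OBO^T)}dO\Big].$$

The logarithm of the bracket, divided by $D^2$, is a uniformly Lipschitz function of the spectral distribution $\beta$ of $\sqrt hZ$. By the induction hypothesis and Theorem 1, it converges to $\zeta_l\mathcal X_l(\beta)+\mathcal J(\beta,\alpha/h)$. The convergence is uniform on the $W_1$-compact sets $\{\int x^2d\beta\le u\}$.

We also have $\Pr(\tau(Z^2)>u)\le e^{-(u/8-C)D^2}$. This estimate upgrades Theorem 2 to the $W_1$ topology. It also supplies the tail condition in Varadhan's lemma, since the functions involved grow at most like $(\int x^2d\beta)^{1/2}$.

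Varadhan's lemma now gives Equation (1). Truncation and the Lipschitz bound extend the limit, and the claim, to every $\alpha$ with finite first moment.

Taking $l=0$ and $B=0$ proves pointwise convergence. By (A5), the functions are uniformly Lipschitz in the paths. This gives local uniformity and allows us to replace $N_q^2/n^2$ by $\kappa_q$. □

## Appendix E. Proof of Result 1

By Lemma 2, Equation (4) and the bound on $\partial_\gamma F_n$, Equation (6) amounts to $F_n(\gamma,0)\to\mathcal F(s)$.

Fix $n$ and $k$, and put $t^\circ_{q,l}=lk/d$. Adding $t^\circ$ to a path changes $F_n$ by at most $Ck^2/d$. Equation (5) holds throughout $t^\circ+\mathcal C_k^Q$.

For any sequence of moves $(p^i,m^i)$, set

$$t^j=t^\circ+\frac\gamma L\sum_{i\le j}g(p^i,m^i),\qquad \Psi_j=F_n\big(\gamma(1-j/L),t^j\big)-\frac\gamma L\sum_{i\le j}\ell(p^i,m^i).$$

Every $t^j$ belongs to $t^\circ+\mathcal C_k^Q$. Let $r\in\mathcal M_k$ be the array of Lemma 3 at the position reached before round $j$. Write $p=p^j$ and $m=m^j$. Taylor's formula and Equation (5) give

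$$\frac L\gamma(\Psi_j-\Psi_{j-1})=\Big[\overline{p_1\cdots p_Q}-\overline{r_1\cdots r_Q}+\sum_q\overline{(r_q-p_q)\,g_q(p,m)}\Big]+O(C_sk^{-1/12})+o(1).$$

The last term tends to zero as $L\to\infty$, uniformly in the moves, because $F_n$ is $C^1$ on a compact set.

The bracket vanishes if $p=r$. It also vanishes if $m=r$, by the telescoping identity

$$r_1\cdots r_Q-p_1\cdots p_Q=\sum_q(r_q-p_q)\,g_q(p,r).$$

Thus either player, by always choosing the current $r$, can force

$$|\Psi_L-\Psi_0|\le\gamma C_sk^{-1/12}+o(1).$$

Now $\Psi_0$ is within $Ck^2/d$ of $F_n(\gamma,0)$. By Lemma 4, $\Psi_L$ differs from the payoff defining $V_{k,L}$ by a quantity that tends to zero as $n\to\infty$, uniformly in $L$ and in the moves. Hence

$$\limsup_{n\to\infty}\ \limsup_{L\to\infty}\big|F_n(\gamma,0)-V_{k,L}(s)\big|\le\gamma C_sk^{-1/12}.$$

The number $F_n(\gamma,0)$ does not depend on $k$. Letting $k\to\infty$ shows that both limits in Equation (6) exist and agree.

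By Lemma 1, the functions $\mu_n/n^2$ have uniformly bounded second derivatives, and they vanish at $0$ and $1$. They therefore converge uniformly, and $\mu$ is $C^1$. By the identity (10), $\mu$ is the sum of a convex function and $-s(1-s)\gamma\prod_qa_q^2/4$. Since every $a_q>0$, it is strictly convex. The remaining assertions follow from Lemma 1, because $\rho\sqrt N=O(n)$. □

## Appendix F. Proof of Result 2

By Result 1, the limit is the same for all sequences with the given limiting parameters. We may thus take $N_q=n$ and identical matrices $\Lambda_q$. When all modes have the same path $t$, symmetry gives $r_1=\dots=r_Q=:r$.

Let $t(u)$, $0\le u\le\gamma$, be a common path that starts at $t^\circ$ and satisfies $\dot t(u)\in\mathcal C_k$. By Lemma 3,

$$\frac d{du}F_n(\gamma-u,t(u))=Q\,\overline{r\,\dot t}-\overline{r^Q}+O(C_sk^{-1/12}).\tag{A10}$$

Write $\mathcal P(x)$ for the expression in braces in Equation (8).

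*Lower bound.* Fix $x\in\mathcal C_k$ and take $\dot t=x^{Q-1}$. Young's inequality gives $Qrx^{Q-1}-r^Q\le(Q-1)x^Q$. Integrating (A10) and applying Lemma 4, we obtain

$$\mathcal F(s)\ge\mathcal P(x)-\gamma C_sk^{-1/12}.$$

Repeating each coordinate of $x$ exactly $j$ times gives an element of $\mathcal C_{jk}$ with the same value of $\mathcal P$. Indeed, the inserted increments are zero, and the other increments keep their exponents $\zeta_l$. Letting $j\to\infty$ yields $\mathcal F(s)\ge\mathcal P(x)$.

*Upper bound.* Solve $\dot t=r(\gamma-u,t)^{Q-1}$. The right-hand side is continuous, bounded and takes values in $\mathcal C_k$. Peano's construction therefore gives a solution that stays in $t^\circ+\mathcal C_k$. Put

$$x=\Big(\frac1\gamma\int_0^\gamma r^{Q-1}du\Big)^{1/(Q-1)}\in\mathcal C_k\cap[0,K^2]^k .$$

Then $t(\gamma)=t^\circ+\gamma x^{Q-1}$. Jensen's inequality gives $\int_0^\gamma r^Qdu\ge\gamma x^Q$, entrywise. Integrating (A10) and using the uniform convergence in Lemma 4, we find

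$$\mathcal F(s)\le\sup_{x\in\mathcal C_k}\mathcal P(x)+\gamma C_sk^{-1/12}.$$

Letting $k\to\infty$ completes the proof. □

## Appendix G. Proof of Result 3

Concavity of $x\mapsto x^s$ gives $\mu_n\ge\mu_n^{\rm kn}$.

For the other inequality, fix the $O_q$, and let $\mathbb E_A$ denote expectation under $\mathcal N(0,I+\rho A)$. By invariance, $\mu_n(s)=\log\mathbb E_A\mathcal L^{s-1}$.

For $0<\epsilon\le1/2$, let $\mathcal B$ be the set of rotations with $\|O_q'-O_q\|\le\epsilon$ for all $q$. The orthogonal group of size $N_q$ is covered by at most $(3/\epsilon)^{N_q^2}$ such balls, all of equal measure. Hence $\mathcal B$ has Haar measure at least $\epsilon^{Cn^2}$.

Restrict the integral defining $\mathcal L$ to $\mathcal B$, and use the convexity of $x\mapsto x^{s-1}$. This gives

$$\mu_n(s)\le Cn^2\log\frac1\epsilon+\sup_{\mathcal B}\log\mathbb E_A\mathcal L_{A'}^{s-1}.$$

A Gaussian integral yields

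$$\log\mathbb E_A\mathcal L_{A'}^{s-1}=\frac{1-s}2\log\det(I+\rho A')-\frac12\log\det\big(I+(1-s)B_{A'}^{1/2}(I+\rho A)B_{A'}^{1/2}\big).$$

If $A$ is replaced by $A'$, the right-hand side becomes $\mu_n^{\rm kn}(s)$. On $\mathcal B$, this replacement changes the last matrix by at most $C\epsilon\rho^2$ in norm. Both matrices dominate $I$, so the log-determinant changes by at most $C\epsilon\rho^2N$. The choice $\epsilon=(2+\rho^2N/n^2)^{-1}$ proves Equation (9).

For bounded $\rho$, we have $\mu_n^{\rm kn}(1/2)\le-c\rho^2\operatorname{Tr}A^2\le-c\rho^2N$. If $\rho^2N/n^2\to\infty$, the errors in Equation (9) and Lemma 1 are $o(\rho^2N)$. This proves the second assertion.

Finally, in the setting of Result 1, a second-order expansion gives $\mu_n^{\rm kn}(s)/n^2\to-s(1-s)\gamma\prod_qb_q/4$. The last assertion then follows from Equations (7) and (9). □
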